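# Species Sampling Priors, Rate Functions and Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** At large concentration, the hierarchical Dirichlet process has a smaller large deviation rate function than the Dirichlet process, and it produces fewer clusters. We establish a link of this kind for every sequence of species sampling priors on $[0,1]$ that has a diffuse base of full support and satisfies a large deviation principle. For samples of size proportional to the speed, an explicit increasing transform of the rate function gives the least number of clusters that is not exponentially unlikely. Under a generic exponential tilt, the rate function determines the limiting number of clusters and the limiting distribution of atom sizes. For the rate function of the hierarchical Dirichlet process, this holds under every non-constant continuous tilt. We also identify all functions that occur as rate functions in this class. A Csiszár divergence whose generator is differentiable at its only zero occurs exactly when the conjugate generator is the exponent of a subordinator. Finally, rate functions add along any fixed finite hierarchy whose levels have convex rate functions at a common speed.

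**Key words:** species sampling model, hierarchical Dirichlet process, number of clusters, large deviations, relative entropy, subordinator.

**MSC2020:** Primary 60G57, 60F10; Secondary 62F15.

## 1. Introduction

A *species sampling prior* [17] is a random probability measure whose atoms are placed independently according to a base distribution $\nu_0$, with weights independent of the locations. The Dirichlet process [11] and the Pitman–Yor process are of this kind. So is the measure attached to one group in the *hierarchical Dirichlet process* (HDP) of [20]. A sample from such a measure contains ties, and tied observations form clusters.

These priors approach $\nu_0$ as their concentration grows. The rate function is the reversed relative entropy $H(\nu_0|\mu)$ for the Dirichlet process [13, 3], and it is also known for the Pitman–Yor process [8]. Feng [10] showed that the HDP has rate function

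$$J(\mu)=\inf_\nu\{aH(\nu_0|\nu)+bH(\nu|\mu)\},\tag{1.1}$$

where $a$ and $b$ are the limiting ratios of the two concentration parameters to the speed. He noted that (1.1) lies below the Dirichlet rate function, and interpreted the gap through the slower growth of the number of clusters. Such a connection is not automatic. Clusters are produced by atoms of vanishing size, which the weak topology does not detect.

We prove that the connection holds for arbitrary weights. Our standing assumptions are that the base is diffuse with support $[0,1]$ and that the random measures satisfy a large deviation principle, with speed $\gamma$ and rate function $J$. Take $\nu_0$ uniform. In a sample of size $t\gamma$, the least number of clusters that is not exponentially unlikely is, to first order, $\gamma$ times

$$\lim_{\varepsilon\downarrow0}\frac1\varepsilon\inf_\mu\{J(\mu)+t\mu([0,\varepsilon))\}.$$

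Our main result goes further. Under a generic exponential tilt, the rescaled atom sizes and the number of clusters have deterministic limits, and these limits depend on the prior only through $J$. In particular, every prior with rate function (1.1) has the same limiting cluster counts as the HDP under every non-constant continuous tilt.

We then determine which functions $J$ can occur. All of them are built from forward relative entropies, and the convex ones are characterized by a condition of Hölder type. Pearson's $\chi^2$ divergence and the symmetrized relative entropy never occur. We also extend (1.1) to finite hierarchies of arbitrary species sampling priors [1], under a regularity condition that convex rate functions always satisfy.

The closest general result is due to Trashorras and Wintenberger [21]. They derive large deviations for a measure with $n$ exchangeable weights from a large deviation principle for the weights in the Wasserstein topology. We borrow their strategy of conditioning on the weights. Their hypothesis excludes infinitely many atoms, and it excludes macroscopic atoms at finite cost; the HDP has both. Finite Dirichlet weights are treated in [9], and divergences generated by independent increments or weights appear in [13, 2]. These works pass from given weights to a rate function, while our main results go in the opposite direction.

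It is known that the exact laws of the means of a species sampling prior determine its partition structure [18]. Here only exponential rates are available. Cluster counts in hierarchical models with fixed parameters are studied in [7]. Large concentration asymptotics for general species sampling priors are listed as an open direction in [22].

Section 2 contains the notation and the standard tools. Section 3 treats the clusters, the classification of rate functions, and hierarchies, in that order.

## 2. Preliminaries

Let $E=[0,1]$. The space $C(E)$ carries the supremum norm, and the space $M_1(E)$ of probability measures carries the weak topology. We write $\langle\mu,f\rangle=\int f\,d\mu$. The relative entropy $H(\mu|\nu)$ equals $\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and is infinite otherwise.

From now on $\nu_0$ is Lebesgue measure. Let $M_1^+(E)$ be the set of probabilities with support $E$. Each $\nu\in M_1^+(E)$ is the image of $\nu_0$ under its quantile function $q_\nu$, which maps $E$ continuously onto $E$. This map is a homeomorphism when $\nu$ is diffuse, so our choice of $\nu_0$ covers every diffuse base of full support.

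Fix a speed $\gamma=\gamma_n\to\infty$. Random elements $Y_n$ of a compact metric space satisfy a *large deviation principle* (LDP) with lower semicontinuous rate function $I$ if

$$\limsup_n\frac1\gamma\log P\{Y_n\in F\}\le-\inf_FI,\qquad \liminf_n\frac1\gamma\log P\{Y_n\in U\}\ge-\inf_UI$$

for closed $F$ and open $U$. Probabilities $c_n$ are *exponentially small* if $\limsup\gamma^{-1}\log c_n<0$. Besides the contraction principle, Varadhan's lemma and convex duality, we use three facts.

* **(F1)** On a compact metric space, every sequence has a subsequence satisfying an LDP. If all subsequential rate functions coincide, the whole sequence satisfies the LDP [19].
* **(F2)** Let $Y_n$ be random measures on $E$ of mass at most one. Suppose that $\gamma^{-1}\log\mathbb E e^{\gamma\langle Y_n,f\rangle}$ converges to a Gateaux differentiable function of $f\in C(E)$. Then $Y_n$ satisfies the LDP whose rate function is the convex conjugate of the limit [4, Corollary 4.6.14].
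* **(F3)** A continuous convex function on a separable Banach space is Gateaux differentiable on a dense set (Mazur's theorem, see [16]).

Let
$$\nabla=\Big\{\mathbf p:\ p_1\ge p_2\ge\dots\ge0,\ \ |\mathbf p|:=\sum_ip_i\le1\Big\},$$
with the product topology. A *model* is any sequence $(\mathbf P^n)$ of random elements of $\nabla$. For $\nu\in M_1(E)$, let $\xi_1,\xi_2,\dots$ be i.i.d. with law $\nu$ and independent of $\mathbf P^n$. Set

$$\Xi_{n,\nu}=\sum_iP_i^n\delta_{\xi_i}+(1-|\mathbf P^n|)\nu,\qquad \Xi_n=\Xi_{n,\nu_0}.$$

The model *has rate function* $J$ if $\Xi_n$ satisfies the LDP with rate function $J$. A function that arises in this way is called *admissible*. By (F1), every model has a rate function along a subsequence. The HDP is a model, by its stick-breaking representation [20].

Let $\mathbb M$ be the compact space of probabilities on $[0,\infty]$, with a metric $d$ for the weak topology. The *spectrum* of the weights is

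$$M_n=(1-|\mathbf P^n|)\delta_0+\sum_iP_i^n\delta_{\gamma P_i^n}\in\mathbb M .$$

It records how the mass is distributed among atoms of different sizes, on the scale $1/\gamma$.

For $t>0$, let $K_n(t)$ be the number of distinct values in a sample of size $N=\lfloor t\gamma\rfloor$ from $\Xi_n$. For $m\in\mathbb M$ put

$$\Phi_m(t)=\int\frac{1-e^{-tw}}w\,m(dw).$$

Here and below, integrands are extended to the endpoints by continuity. The map $m\mapsto\Phi_m(t)$ is continuous. Since $\Phi_m'(t)=\int_{[0,\infty)}e^{-tw}m(dw)$, the restriction of $\Phi_m$ to any interval determines $m$.

Given the weights, the mean of $K_n(t)/\gamma$ is the $M_n$-integral of $w^{-1}(1-(1-w/\gamma)^N)$. This function converges locally uniformly to $w^{-1}(1-e^{-tw})$. Both functions are at most $1/w$, so their difference tends to zero uniformly on $[0,\gamma]$. Changing one observation changes $K_n(t)$ by at most one. The bounded differences inequality [14] therefore gives, for $n\ge n_0(t,\delta)$,

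$$P\{|K_n(t)/\gamma-\Phi_{M_n}(t)|>\delta\mid\mathbf P^n\}\le2e^{-\gamma\delta^2/(2t)}.\tag{2.1}$$

For $f\in C(E)$ and $\nu\in M_1(E)$, define

$$\kappa_{f,\nu}(w)=\frac1w\log\langle\nu,e^{wf}\rangle,\qquad \Lambda_m(f|\nu)=\int\kappa_{f,\nu}\,dm,$$

with the conventions $\kappa_{f,\nu}(0)=\langle\nu,f\rangle$ and $\kappa_{f,\nu}(\infty)=\max f$. We omit $\nu$ when it equals $\nu_0$. The function $\kappa_{f,\nu}$ is nondecreasing in $w$, bounded by $\|f\|$, and 1-Lipschitz in $f$. It is continuous on $[0,\infty)$, and on $[0,\infty]$ if $\nu\in M_1^+(E)$. As functionals of the law of $f$, the $\Lambda_m$ are monotone additive statistics in the sense of [15]. Their additivity over independent sums is used in Theorem 3.2.

Independence of the locations gives

$$\mathbb E[e^{\gamma\langle\Xi_n,f\rangle}\mid\mathbf P^n]=e^{\gamma\Lambda_{M_n}(f)}.\tag{2.2}$$

For a lower semicontinuous $J$ on $M_1(E)$ with minimum zero, set

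$$\Lambda(f)=\max_\mu\{\langle\mu,f\rangle-J(\mu)\},$$

$$\mathcal S(f)=\{m\in\mathbb M:\ \Lambda_m(g)-\Lambda_m(f)\le\Lambda(g)-\Lambda(f)\text{ for all }g\in C(E)\}.\tag{2.3}$$

The compact set $\mathcal S(f)$ depends only on $J$ and $f$, and is unchanged when a constant is added to $f$.

Suppose that a model has rate function $J$, and that $M_n$ satisfies an LDP with rate function $I$ along a subsequence. Applying Varadhan's lemma to both sides of (2.2) yields

$$\Lambda(f)=\max_{m\in\mathbb M}\{\Lambda_m(f)-I(m)\}.\tag{2.4}$$

Every maximizer in (2.4) belongs to $\mathcal S(f)$. Thus $\mathcal S(f)$ is nonempty when $J$ is admissible.

Finally, an admissible $J$ extends to other bases. For $\nu\in M_1^+(E)$, the contraction principle shows that $\Xi_{n,\nu}$ has rate function

$$J(\mu|\nu)=\inf\{J(\eta):\eta\circ q_\nu^{-1}=\mu\}.\tag{2.5}$$

For the remaining $\nu$, define $J(\mu|\nu)$ as the lower limit of $J(\mu'|\nu')$ as $(\mu',\nu')\to(\mu,\nu)$ with $\nu'\in M_1^+(E)$.

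**Remark 2.1.** Suppose that $J=D(\cdot,\nu_0)$, where $D$ is jointly lower semicontinuous and does not increase when a Markov kernel is applied to both arguments. Then $J(\mu|\nu)=D(\mu,\nu)$. For $\nu\in M_1^+(E)$, one inequality comes from the map $q_\nu$. The other comes from the kernel that spreads $x$ uniformly over $q_\nu^{-1}\{x\}$. For general $\nu$, mix both arguments with a small multiple of $\nu_0$. This applies to Csiszár divergences, to Rényi divergences [6], and to (1.1).

## 3. Asymptotic Results

### 3.1 The Number of Clusters

**Theorem 3.1.** *Suppose that a model has rate function $J$. For every $t>0$ the limit*

$$\Phi_J(t)=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\inf_\mu\{J(\mu)+t\mu([0,\varepsilon))\}\tag{3.1}$$

*exists. For every $\delta>0$, the probability $P\{K_n(t)/\gamma\le\Phi_J(t)-\delta\}$ is exponentially small, while*

$$\lim_n\frac1\gamma\log P\{|K_n(t)/\gamma-\Phi_J(t)|<\delta\}=0.$$

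*Moreover, $J\le J'$ implies $\Phi_J\le\Phi_{J'}$ for admissible $J$ and $J'$.*

**Proof:** By (F1) it suffices to work along a subsequence on which $M_n$ satisfies an LDP, with rate function $I$ say.

Take continuous $f_j\le0$ decreasing to $-t1_{[0,\varepsilon)}$. On a compact space, maxima commute with decreasing limits of upper semicontinuous functions. Passing to the limit on both sides of (2.4) gives

$$\inf_\mu\{J(\mu)+t\mu([0,\varepsilon))\}=\min_m\Big\{I(m)-\int\frac{\log(1-\varepsilon(1-e^{-tw}))}w\,m(dw)\Big\}.$$

We have

$$u\le-\log(1-u)\le\frac u{1-\varepsilon},\qquad 0\le u\le\varepsilon.\tag{3.2}$$

Hence the expression under the limit in (3.1) lies between

$$\min_m\{I(m)/\varepsilon+\Phi_m(t)\}\quad\text{and}\quad\min_m\{I(m)/\varepsilon+\Phi_m(t)/(1-\varepsilon)\}.$$

By compactness and lower semicontinuity, both bounds converge to $\min\{\Phi_m(t):I(m)=0\}$. So the limit (3.1) exists and has this value.

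The closed set $\{m:\Phi_m(t)\le\Phi_J(t)-\delta/2\}$ contains no zero of $I$. The open set $\{m:|\Phi_m(t)-\Phi_J(t)|<\delta/2\}$ contains one. The two probability statements now follow from the LDP for $M_n$ and (2.1). Monotonicity is immediate from (3.1). $\square$

**Remark 3.1.** For the rate function (1.1), the infimum in (3.1) equals

$$\inf_{u,v}\{a\,h(\varepsilon,u)+b\,h(u,v)+tv\},$$

where $h$ is the relative entropy of two Bernoulli laws. Now $h(u,v)\ge u\log(u/v)-u+v$, with error $O(\varepsilon^2)$ when $u,v=O(\varepsilon)$. Minimizing first over $v$ and then over $u$ gives

$$\Phi_J(t)=a\log\Big(1+\frac ba\log\Big(1+\frac tb\Big)\Big).$$

The same calculation for $H(\nu_0|\mu)$ gives $\log(1+t)$. Thus the iterated logarithm in the growth of HDP clusters can be read from (1.1) alone.

The last implication in the theorem cannot be reversed. The model with $\lfloor\gamma\rfloor$ equal weights has rate function $H(\mu|\nu_0)$ and $\Phi_J(t)=1-e^{-t}\le\log(1+t)$. At $\mu=(\nu_0+\delta_0)/2$ its rate is infinite, whereas $H(\nu_0|\mu)=\log2$.

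We now turn to the main result. For $f\in C(E)$, let $P_n^f$ be the joint law of the weights, the locations and the sample after reweighting by $e^{\gamma\langle\Xi_n,f\rangle}/\mathbb Ee^{\gamma\langle\Xi_n,f\rangle}$.

**Theorem 3.2.** *Let $J$ be admissible. Let $\mathcal G$ be the set of $f\in C(E)$ for which $\mathcal S(f)$ is a single point, denoted $m_f$. Both $\mathcal G$ and the map $f\mapsto m_f$ depend only on $J$.*

*(a) For every model with rate function $J$, every $f\in\mathcal G$ and all $t,\delta>0$, the event*

$$A_n=\{d(M_n,m_f)>\delta\}\cup\{|K_n(t)/\gamma-\Phi_{m_f}(t)|>\delta\}$$

*has exponentially small probability under $P_n^f$. The same holds under $P(\cdot\mid\Xi_n\in B)$, where $B$ is any sufficiently small open ball around a maximizer of $\langle\mu,f\rangle-J(\mu)$.*

*(b) The set $\mathcal G$ is a dense $G_\delta$ subset of $C(E)$.*

*(c) If $J(\mu|\nu)$ is jointly convex on $M_1(E)\times M_1^+(E)$, then $\mathcal G$ contains every non-constant function.*

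**Proof:** (a) We may again assume that $M_n$ satisfies an LDP with rate function $I$. Let $F\subset\mathbb M$ be closed with $m_f\notin F$. By (2.2) and the upper bound in Varadhan's lemma,

$$\limsup_n\frac1\gamma\log P_n^f\{M_n\in F\}\le\max_{m\in F}\{\Lambda_m(f)-I(m)\}-\Lambda(f).$$

The right side is negative, because $m_f$ is the only maximizer in (2.4). The tilt does not change the law of the sample given $\Xi_n$, and the locations remain almost surely distinct. Hence (2.1) also holds under $P_n^f$. It follows that $P_n^f(A_n)\le e^{-c\gamma}$ for some $c>0$ and all large $n$.

Let $\mu$ be a maximizer, and let $B$ be so small that $|\langle\mu'-\mu,f\rangle|<c/2$ for $\mu'\in B$. Then

$$P(A_n\cap\{\Xi_n\in B\})\le e^{-\gamma(\langle\mu,f\rangle-c/2)}\,\mathbb E[e^{\gamma\langle\Xi_n,f\rangle}1_{A_n}]\le e^{-\gamma(J(\mu)+c/2+o(1))}.$$

Dividing by $P\{\Xi_n\in B\}\ge e^{-\gamma(J(\mu)+o(1))}$ gives the conditional statement.

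(b) The graph of $\mathcal S$ is closed and $\mathbb M$ is compact. Therefore $U_\delta=\{f:\operatorname{diam}\mathcal S(f)<\delta\}$ is open. Since $\mathcal G=\bigcap_kU_{1/k}$, Baire's theorem reduces the claim to the density of each $U_\delta$.

Fix a non-constant polynomial $f$ and $r>0$. We shall find a point of $U_\delta$ within distance $r$ of $f$. The function

$$\tau\longmapsto\min_{m\in\mathcal S(f)}\int_0^r\tau(t)\Phi_m(t)\,dt$$

is concave and continuous on $C([0,r])$. By (F3) it is Gateaux differentiable at some strictly positive $\tau$, which we may normalize to be a probability density. Each minimizing $m$ supplies a supergradient at $\tau$, so all minimizers have the same $\Phi_m$ on $[0,r]$. Consequently the continuous function

$$L(m)=\int_0^r\tau(t)\Phi_m(t)\,dt$$

has a unique minimizer $m_*$ on $\mathcal S(f)$.

Let $X$ have the law of $f$ under $\nu_0$, let $T$ have density $\tau$, and let $\chi$ be Bernoulli with mean $\varepsilon\in(0,1)$, all independent. The distribution function $F_X$ is continuous, and it is strictly increasing on the range of $f$. The support of $X-\chi T$ is the interval $[\min f-r,\max f]$, so its quantile function $Q_\varepsilon$ is continuous. Put

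$$f_\varepsilon=Q_\varepsilon\circ F_X\circ f.$$

This function is continuous and has the law of $X-\chi T$. Since $X-r\le X-\chi T\le X$, we have $\|f_\varepsilon-f\|\le r$.

Independence gives

$$\kappa_{f_\varepsilon}(w)-\kappa_f(w)=\frac1w\log\big(1-\varepsilon(1-\mathbb Ee^{-wT})\big).$$

By (3.2), for every $m\in\mathbb M$,

$$\varepsilon L(m)\le\Lambda_m(f)-\Lambda_m(f_\varepsilon)\le\frac{\varepsilon}{1-\varepsilon}L(m).\tag{3.3}$$

Take any $m_\varepsilon\in\mathcal S(f_\varepsilon)$. Using (2.3) for $m_\varepsilon$ and for $m_*$, we obtain

$$\varepsilon L(m_\varepsilon)\le\Lambda(f)-\Lambda(f_\varepsilon)\le\frac\varepsilon{1-\varepsilon}L(m_*).\tag{3.4}$$

As $\varepsilon\to0$, (3.3) shows that $\Lambda_m(f_\varepsilon)\to\Lambda_m(f)$ uniformly in $m$, and (3.4) shows that $\Lambda(f_\varepsilon)\to\Lambda(f)$. Thus every limit point $m$ of $m_\varepsilon$ lies in $\mathcal S(f)$. By (3.4) it satisfies $L(m)\le L(m_*)$, so $m=m_*$. The diameter of $\mathcal S(f_\varepsilon)$ therefore tends to zero, and $f_\varepsilon\in U_\delta$ for small $\varepsilon$.

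(c) After adding a constant we may assume that $\min f<0<\max f$. Write $Z_f(w)=\langle\nu_0,e^{wf}\rangle$ and

$$\psi_{m,f}(x)=\int_{[0,\infty)}\frac{e^{wx}-1}w\,\frac{m(dw)}{Z_f(w)}.$$

For every $x<\max f$ we have $Z_f(w)\ge\nu_0\{f>x\}e^{wx}$. So $\psi_{m,f}$ is finite and analytic on $(-\infty,\max f)$. Its derivative is the moment generating function of the finite measure $m(dw)/Z_f(w)$ on $[0,\infty)$. Hence this derivative, on any interval, determines $m$.

Let $g$ be bounded and measurable with $\langle\nu_0,g\rangle=0$. Put $\nu_s=(1+sg)\nu_0$ for small $|s|$. Then

$$\kappa_{f,\nu_s}(w)-\kappa_f(w)=\frac1w\log\Big(1+s\frac{\langle\nu_0,g(e^{wf}-1)\rangle}{Z_f(w)}\Big).$$

The quotient $\langle\nu_0,|e^{wf}-1|\rangle/(wZ_f(w))$ is bounded in $w$, because $Z_f\ge\nu_0\{f>0\}$. Dominated convergence and Fubini's theorem give

$$\frac d{ds}\Lambda_m(f|\nu_s)\Big|_{s=0}=\langle\nu_0,g\,\psi_{m,f}(f)\rangle.\tag{3.5}$$

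For $m\in\mathcal S(f)$, using the test function $f\circ q_{\nu_s}$ in (2.3) gives

$$\Lambda_m(f|\nu_s)-\Lambda_m(f)\le\Lambda(f\circ q_{\nu_s})-\Lambda(f).\tag{3.6}$$

Joint convexity has not been used so far. By (2.5),

$$\Lambda(f\circ q_{\nu_s})=\sup_\mu\{\langle\mu,f\rangle-J(\mu|\nu_s)\},$$

and joint convexity makes this concave in $s$. The right side of (3.6) is therefore at most $cs$, for a number $c$ that does not depend on $m$. As $s$ may have either sign, the derivative (3.5) equals $c$ for every $m\in\mathcal S(f)$.

Let $m,m'\in\mathcal S(f)$. Since $g$ is arbitrary, $\psi_{m,f}(f)-\psi_{m',f}(f)$ is constant almost everywhere. The law of $f$ has support $[\min f,\max f]$, so $\psi_{m,f}-\psi_{m',f}$ is constant on the interior of this interval. Thus $m=m'$. $\square$

**Remark 3.2.** Part (c) applies to $H(\nu_0|\mu)$ and to (1.1), by Remark 2.1 and the joint convexity of relative entropy.

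Constant functions must be excluded. Replace the Dirichlet process by $\nu_0$ on the toss of a fair coin. The rate function is unchanged, but now all observations are distinct with probability at least $1/2$. This example also shows why the exponential bound in Theorem 3.1 is one-sided.

### 3.2 Classification of Rate Functions

Consider the compact set

$$\Theta=\{\theta=(m,\mathbf p)\in\mathbb M\times\nabla:\ |\mathbf p|\le m\{\infty\}\}.$$

For $\theta\in\Theta$, define the compact set of measures

$$C_\theta=\Big\{\sum_ip_i\delta_{x_i}+(m\{\infty\}-|\mathbf p|)\eta:\ x_i\in E,\ \eta\in M_1(E)\Big\}.$$

For a finite signed measure $\sigma$ on $E$, set

$$R_m(\sigma|\nu)=\inf\Big\{\int_{(0,\infty)}H(\mu_w|\nu)\frac{m(dw)}w:\ m\{0\}\nu+\int_{(0,\infty)}\mu_w\,m(dw)=\sigma\Big\}.$$

The infimum is over probability kernels $(\mu_w)$, and $\inf\emptyset=\infty$. Finally, let

$$J_\theta(\mu|\nu)=\inf_{\zeta\in C_\theta}R_m(\mu-\zeta|\nu).$$

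These definitions have a simple meaning. There are about $\gamma\,m(dw)/w$ atoms of size $w/\gamma$, and their locations obey Sanov's theorem. Larger atoms are so few that they can be moved at no cost, although the macroscopic atoms $p_i$ cannot be split.

**Lemma 3.1.** *(a) The function $R_m(\cdot|\nu)$ is convex and lower semicontinuous, and its conjugate is $f\mapsto\int_{[0,\infty)}\kappa_{f,\nu}\,dm$. Moreover,*

$$J_\theta(\mu|\nu)\ge J_{(m,\mathbf 0)}(\mu|\nu)=\sup_f\{\langle\mu,f\rangle-\Lambda_m(f|\nu)\}.\tag{3.7}$$

*(b) If $\nu_j\to\nu$, then for every $\mu$ there are $\mu_j\to\mu$ with $J_\theta(\mu_j|\nu_j)\le J_\theta(\mu|\nu)$.*

**Proof:** (a) Convexity is clear. The measures $\pi(dw,dx)=m(dw)\mu_w(dx)$ on $(0,\infty)\times E$ have a fixed first marginal, so they form a compact set.

Let $h_l(w)=\min(l,1/w)$. The integral of $h_l(w)H(\mu_w|\nu)$ against $m$ over $(0,\infty)$ is the relative entropy of $h_l\pi$ with respect to $(h_lm)\otimes\nu$. It is therefore lower semicontinuous in $\pi$, and so is its supremum over $l$. Since $\sigma$ depends continuously on $\pi$, the function $R_m(\cdot|\nu)$ is lower semicontinuous.

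The conjugate is computed from the Gibbs formula

$$\max_{\eta\in M_1(E)}\{\langle\eta,f\rangle-w^{-1}H(\eta|\nu)\}=\kappa_{f,\nu}(w),$$

in which the maximizer is proportional to $e^{wf}\nu$. The set $C_{(m,\mathbf 0)}$ is convex, contains $C_\theta$, and has support function $m\{\infty\}\max f$. Convex duality now gives (3.7).

(b) We may assume that $\mu=\sigma+\zeta$, with $\zeta\in C_\theta$ and $R_m(\sigma|\nu)=J_\theta(\mu|\nu)<\infty$. Then $\sigma\ll\nu$. Coupling $\nu$ with $\nu_j$ gives Markov kernels $\Gamma_j$ such that $\nu\Gamma_j=\nu_j$ and $\int|x-y|\,\Gamma_j(x,dy)\to0$ in $\nu$-probability. Hence $\sigma\Gamma_j\to\sigma$. Markov kernels do not increase relative entropy, so $\mu_j=\sigma\Gamma_j+\zeta$ has the required properties. $\square$

**Lemma 3.2.** *Suppose that the weights are deterministic, $(M_n,\mathbf P^n)\to\theta=(m,\mathbf p)$, and $\nu_n\to\nu$. Then $\theta\in\Theta$, and $\Xi_{n,\nu_n}$ satisfies the large deviation upper bound with $J_\theta(\cdot|\nu)$. If $\nu\in M_1^+(E)$, it also satisfies the lower bound.*

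**Proof:** Choose $r_n\to\infty$ so slowly that $r_n=o(\gamma)$ and the restriction of $M_n$ to $[0,r_n]$ converges to the restriction of $m$ to $[0,\infty)$. Call atom $i$ *large* if $\gamma P_i^n>r_n$. Write $\Xi_{n,\nu_n}=\Xi_n'+\Xi_n''$, where $\Xi_n''$ consists of the large atoms. The two terms are independent.

The functions $\kappa_{f,\nu_n}$ converge to $\kappa_{f,\nu}$ boundedly and locally uniformly on $[0,\infty)$. Therefore

$$\frac1\gamma\log\mathbb Ee^{\gamma\langle\Xi_n',f\rangle}=\int_{[0,r_n]}\kappa_{f,\nu_n}\,dM_n\longrightarrow\int_{[0,\infty)}\kappa_{f,\nu}\,dm.$$

The limit is Gateaux differentiable by dominated convergence. By (F2) and Lemma 3.1, $\Xi_n'$ satisfies the LDP with rate function $R_m(\cdot|\nu)$.

There are at most $\gamma/r_n$ large atoms, and their total mass tends to $m\{\infty\}$. Let $b_i^n=P_i^n$ if atom $i$ is large, and $b_i^n=0$ otherwise. Then $b_i^n\to p_i$ for each $i$. Hence $c=m\{\infty\}-|\mathbf p|\ge0$, that is, $\theta\in\Theta$.

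Choose $k_n\to\infty$ such that $\sum_{i\le k_n}|b_i^n-p_i|\to0$. The remaining $b_i^n$ are at most $1/k_n$, and their sum tends to $c$. So the total variation distance from $\Xi_n''$ to $C_\theta$ tends to zero, uniformly in the locations. Together with the LDP for $\Xi_n'$, this proves the upper bound.

Now let $\nu\in M_1^+(E)$, and fix $\zeta=\sum p_i\delta_{x_i}+c\eta\in C_\theta$. Partition $E$ into finitely many short intervals of equal length. Assign each large atom $i\le k_n$ to the interval containing $x_i$. Distribute the other large atoms so that each interval $A$ receives mass $c\eta(A)+o(1)$.

Since $\liminf\nu_n(A)>0$ for each interval, all large atoms fall in their assigned intervals with probability at least $e^{-O(\gamma/r_n)}$. On that event $\Xi_n''(A)=\zeta(A)+o(1)$ for every $A$. Thus $\Xi_n''$ lies in any given neighbourhood of $\zeta$ with probability $e^{-o(\gamma)}$. The lower bound follows by independence. $\square$

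The next lemma allows both the weights and the base to be random. Its proof uses a standard argument for mixtures, as in [5, 21].

**Lemma 3.3.** *Suppose that $\theta_n=(M_n,\mathbf P^n)$ satisfies an LDP with rate function $\mathcal I$. Then $\mathcal I=\infty$ outside $\Theta$. Put*

$$J_{\mathcal I}(\mu|\nu)=\inf_{\theta\in\Theta}\{\mathcal I(\theta)+J_\theta(\mu|\nu)\}.$$

*Let $Y_n$ be independent of the weights and satisfy an LDP on a compact metric space, with rate function $G$. Let $y\mapsto\nu(y)\in M_1(E)$ be continuous. Assume that each $y$ with $G(y)<\infty$ is a limit of points $y_j$ with $\nu(y_j)\in M_1^+(E)$ and $G(y_j)\to G(y)$. Then $(Y_n,\Xi_{n,\nu(Y_n)})$ satisfies the LDP with rate function $G(y)+J_{\mathcal I}(\mu|\nu(y))$.*

**Proof:** A point where $\mathcal I$ is finite is a limit of possible values of $\theta_n$. It lies in $\Theta$ by Lemma 3.2.

Let $G'$ be a subsequential rate function of $(Y_n,\theta_n,\Xi_{n,\nu(Y_n)})$. By (F1) and contraction, it is enough to show that

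$$G'(y,\theta,\mu)=G(y)+\mathcal I(\theta)+J_\theta(\mu|\nu(y)).\tag{3.8}$$

We may assume that $G(y)+\mathcal I(\theta)<\infty$. Let $B$ be an open ball around $\mu$, and let $V_s$ be the ball of radius $s$ around $(y,\theta)$. Consider the conditional probability that $\Xi_{n,\nu(Y_n)}\in B$, given $(Y_n,\theta_n)$. Denote its supremum and infimum over the possible values in $V_s$ by $\overline Q_n(s)$ and $\underline Q_n(s)$. Then

$$\lim_{s\downarrow0}\limsup_n\frac1\gamma\log\overline Q_n(s)\le-\inf_{\overline B}J_\theta(\cdot|\nu(y)).$$

If $\nu(y)\in M_1^+(E)$, we also have

$$\lim_{s\downarrow0}\liminf_n\frac1\gamma\log\underline Q_n(s)\ge-J_\theta(\mu|\nu(y)).$$

Indeed, a failure of either bound would produce a subsequence of deterministic weights and bases contradicting Lemma 3.2.

Multiply by $P\{(Y_n,\theta_n)\in V_s\}$, let $s\to0$, and shrink $B$. This gives "$\ge$" in (3.8) everywhere, with equality when $\nu(y)\in M_1^+(E)$. For other $y$, take $y_j$ as in the hypothesis and $\mu_j$ as in Lemma 3.1(b). Lower semicontinuity of $G'$ along $(y_j,\theta,\mu_j)$ gives "$\le$". $\square$

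**Theorem 3.3.** *A function $J$ on $M_1(E)$ is admissible if and only if*

$$J(\mu)=\inf_{\theta\in\Theta}\{\mathcal I(\theta)+J_\theta(\mu|\nu_0)\}\tag{3.9}$$

*for some lower semicontinuous $\mathcal I:\Theta\to[0,\infty]$ with minimum zero. In particular, the admissible class does not depend on the speed.*

**Proof:** Necessity follows from (F1) and Lemma 3.3 with the constant base $\nu_0$. For sufficiency, the same lemma reduces the problem to constructing weights for which $\theta_n$ has rate function $\mathcal I$.

First, every $\theta\in\Theta$ is the limit of $(M_n,\mathbf P^n)$ for suitable deterministic weights. By a diagonal argument it suffices to consider finitely supported $m$, and $\mathbf p$ with finitely many positive entries. Take the following weights, in decreasing order:

* the positive entries of $\mathbf p$;
* $\lfloor\gamma\,m\{w\}/w\rfloor$ weights equal to $w/\gamma$, for each atom $w\in(0,\infty)$ of $m$;
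* $\lfloor\sqrt\gamma\,(m\{\infty\}-|\mathbf p|)\rfloor$ weights equal to $\gamma^{-1/2}$.

Their sum is at most one, and they have the required limit.

Next choose $\theta^1,\theta^2,\dots$ such that $\mathcal I(\theta^1)=0$ and the points $(\theta^j,\mathcal I(\theta^j))$ are dense in the finite part of the graph of $\mathcal I$. Let $\theta_n^j\to\theta^j$ be deterministic approximations as above. Let $j_n\to\infty$ so slowly that $\log j_n=o(\gamma)$ and the approximation error tends to zero uniformly over $j\le j_n$.

Select $\theta_n^j$, $j\le j_n$, with probability proportional to $e^{-\gamma\mathcal I(\theta^j)}$. The normalizing constant lies between $1$ and $j_n$. The lower bound with rate function $\mathcal I$ follows from density, and the upper bound from lower semicontinuity. $\square$

For convex functions, admissibility can be tested without finding $\mathcal I$.

**Theorem 3.4.** *Let $J$ be convex and lower semicontinuous on $M_1(E)$, with minimum zero. The following are equivalent.*

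*(i) $J$ is admissible.*

*(ii) $\mathcal S(f)\ne\emptyset$ for every $f\in C(E)$.*

*(iii) Whenever $f,g_1,\dots,g_k\in C(E)$ satisfy*

$$\langle\nu_0,e^{wf}\rangle^k\le\prod_{j=1}^k\langle\nu_0,e^{wg_j}\rangle\quad\text{for all }w>0,$$

*one has $k\Lambda(f)\le\sum_j\Lambda(g_j)$.*

**Proof:** We saw after (2.4) that (i) implies (ii). Assume (ii), and set

$$I_J(m)=\sup_g\{\Lambda_m(g)-\Lambda(g)\}.$$

This function is nonnegative, convex and lower semicontinuous. By (ii), formula (2.4) holds with $I=I_J$. Taking $f=0$ shows that $\min I_J=0$.

Let $J'$ be the admissible function (3.9) with $\mathcal I(m,\mathbf p)=I_J(m)$. By (3.7),

$$J'(\mu)=\inf_m\Big\{I_J(m)+\sup_f[\langle\mu,f\rangle-\Lambda_m(f)]\Big\}.$$

The expression in braces is jointly convex in $(m,\mu)$, so $J'$ is convex. Its conjugate is $\Lambda$, and hence $J'=J$. This proves (i).

The hypothesis in (iii) says that $k\kappa_f\le\sum_j\kappa_{g_j}$. Integrating against $m\in\mathcal S(f)$ and using (2.3) shows that (ii) implies (iii).

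Finally assume (iii). Fix $f$, and consider the functions

$$u_g=\kappa_g-\kappa_f-\Lambda(g)+\Lambda(f)\in C([0,\infty]).$$

If a convex combination of them were strictly positive, a rational one would be too. We would then have $k^{-1}\sum_ju_{g_j}\ge c>0$ for some $g_1,\dots,g_k$. Applying (iii) to $f-\Lambda(f)+c$ and the functions $g_j-\Lambda(g_j)$ would give $kc\le0$, a contradiction.

So the convex hull of the $u_g$ misses the open cone of strictly positive functions. The Hahn–Banach theorem provides $m\in\mathbb M$ with $\int u_g\,dm\le0$ for all $g$. This says that $m\in\mathcal S(f)$. $\square$

We can now decide which classical divergences are admissible. Let $\phi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous. Assume that $\phi$ vanishes exactly at $1$, is finite near $1$, and is differentiable at $1$. Put

$$x_\infty=\lim_{y\to\infty}\frac{\phi(y)}y\in(0,\infty],\qquad \psi(x)=\sup_{y\ge0}\{xy-\phi(y)\}.$$

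For $\mu$ with Lebesgue decomposition $u\nu_0+\mu^s$, the Csiszár divergence is

$$D_\phi(\mu)=\langle\nu_0,\phi(u)\rangle+x_\infty\,\mu^s(E).$$

It is convex and weakly lower semicontinuous; see [12, Section 2].

**Theorem 3.5.** *Under these assumptions, $D_\phi$ is admissible if and only if there is a probability $\varrho$ on $[0,\infty)$ such that*

$$\psi(x)=\int\frac{e^{wx}-1}w\,\varrho(dw)\qquad\text{for all }x<x_\infty.\tag{3.10}$$

*Equivalently, $\psi$ agrees on $(-\infty,x_\infty)$ with the cumulant generating function of a subordinator of mean one. In that case $\Phi_{D_\phi}(t)=-\psi(-t)$.*

**Proof:** Write $\psi'$ for the left derivative. The assumptions imply that $\psi(0)=0$ and that $\psi$ is differentiable at $0$ with derivative $1$. They also imply that $\psi'<1$ on $(-\infty,0)$ and $\psi'>1$ on $(0,x_\infty)$. Young's inequality gives

$$\Lambda(f)\le\langle\nu_0,\psi(f)\rangle\qquad\text{if }\max f\le x_\infty.\tag{3.11}$$

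For such $f$, put $c_f=1-\langle\nu_0,\psi'(f)\rangle$. Call $f$ *normalized* if either $c_f=0$, or $c_f>0$ and $\max f=x_\infty$. Equality holds in (3.11) for normalized $f$. It is attained at $\mu=\psi'(f)\nu_0+c_f\delta_z$, where $z$ is a maximum point of $f$.

*Necessity.* Fix $x_-<0<x_+<x_\infty$. The quantile function $f$ of a suitable mixture of the uniform laws on $[x_-,0]$ and $[0,x_+]$ is continuous, has range $[x_-,x_+]$, and satisfies $c_f=0$. Choose $m\in\mathcal S(f)$. With $g$ and $\nu_s$ as in the proof of Theorem 3.2(c), inequalities (3.6) and (3.11) give

$$\Lambda_m(f|\nu_s)-\Lambda_m(f)\le s\langle\nu_0,g\,\psi(f)\rangle$$

for small $s$ of either sign. By (3.5), $\psi_{m,f}-\psi$ is constant on $(x_-,x_+)$. Both functions vanish at $0$, so they agree there.

Thus (3.10) holds on $(x_-,x_+)$ with $\varrho(dw)=m(dw)/Z_f(w)$ on $[0,\infty)$. This measure has mass $\psi'(0)=1$. By uniqueness of Laplace transforms it does not depend on $x_\pm$, and (3.10) follows.

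*Sufficiency.* By monotone convergence, (3.10) extends to $x_\infty$ when this point is finite.

Every $f\in C(E)$ becomes normalized after adding a constant. Indeed, $\langle\nu_0,\psi'(f+c)\rangle$ is continuous and nondecreasing for $c<x_\infty-\max f$, and is at most one at $c=-\max f$. If it reaches one, we stop there. Otherwise $x_\infty$ is finite, and we take $c=x_\infty-\max f$.

For normalized $f$, define

$$m(dw)=Z_f(w)\varrho(dw)+c_f\delta_\infty(dw).\tag{3.12}$$

This is a probability, since $\int Z_f\,d\varrho=\langle\nu_0,\psi'(f)\rangle$. Let $g$ be normalized as well. Then $c_f(\max g-\max f)\le0$, and $\log z\le z-1$ gives

$$\begin{aligned}\Lambda_m(g)-\Lambda_m(f)&\le\int\frac{Z_f}w\log\frac{Z_g}{Z_f}\,d\varrho\le\int\frac{Z_g-Z_f}w\,d\varrho\\&=\langle\nu_0,\psi(g)-\psi(f)\rangle=\Lambda(g)-\Lambda(f).\end{aligned}$$

Adding a constant to $g$ changes the first and last expressions equally. Hence $m\in\mathcal S(f)$, and Theorem 3.4 shows that $D_\phi$ is admissible.

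Finally, the infimum in (3.1) is at least $\varepsilon\inf_y\{\phi(y)+ty\}=-\varepsilon\psi(-t)$. For the opposite bound, use the density equal to $y$ on $[0,\varepsilon)$ and $(1-\varepsilon y)/(1-\varepsilon)$ elsewhere. The second piece costs $o(\varepsilon)$ because $\phi'(1)=0$. $\square$

**Remark 3.3.** The power divergence of index $r$, for which $\phi''(y)=y^{r-2}$, is admissible exactly when $r\le1$. For $r<1$ the measure $\varrho$ is a gamma law, and for $r=1$ it is $\delta_1$. For $r>1$, including Pearson's $\chi^2$, the function $\psi'$ vanishes on a half-line, which (3.10) forbids.

The sum $H(\mu|\nu_0)+H(\nu_0|\mu)$ is not admissible, although both summands are. Here $x_\infty=\infty$, so (3.10) would make $y=\psi'$ a non-constant entire solution of $(1+y)y'=y^2$. Such a solution omits the values $0$ and $-1$, contrary to Picard's theorem.

**Remark 3.4.** Csiszár divergences are jointly convex, so Theorem 3.2(c) applies to the admissible ones. For non-constant normalized $f$, the limiting spectrum is therefore (3.12), and

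$$\Phi_{m_f}(t)=\langle\nu_0,\psi(f)-\psi(f-t)\rangle.$$

For any model with rate function $H(\nu_0|\mu)$, this limit equals $\langle\nu_0,\log(1+tu)\rangle$. Here $u=1/(1-f)$ is the density of the absolutely continuous part of the deviation.

### 3.3 Hierarchical Models

Call an admissible $J$ *regular* if every $\mu$ with $J(\mu)<\infty$ is a limit of measures $\mu_j\in M_1^+(E)$ with $J(\mu_j)\to J(\mu)$.

Every convex admissible function is regular. Jensen's inequality gives $\Lambda(f)\ge\langle\nu_0,f\rangle$, so $J(\nu_0)=0$ by duality. One may then take $\mu_j=(1-1/j)\mu+\nu_0/j$.

Fix a finite tree with root $o$, and write $v^-$ for the parent of $v$. Attach independent models to the vertices $v\ne o$. Put $\Xi_n^o=\nu_0$, and construct $\Xi_n^v$ from the weights at $v$, with conditionally independent locations drawn from $\Xi_n^{v^-}$.

**Theorem 3.6.** *Suppose that the model at each $v\ne o$ has rate function $J_v$ at the common speed $\gamma$, and that $J_v$ is regular whenever $v$ is not a leaf. Then $(\Xi_n^v)_{v\ne o}$ satisfies the LDP with rate function*

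$$\sum_{v\ne o}J_v(\mu_v|\mu_{v^-}),\qquad \mu_o=\nu_0.$$

**Proof:** Consider first one model with rate function $J$, and let $\mathcal I$ be any subsequential rate function of $(M_n,\mathbf P^n)$. We claim that

$$J_{\mathcal I}(\mu|\nu)=J(\mu|\nu)\qquad\text{for all }\mu,\nu.\tag{3.13}$$

For $\nu\in M_1^+(E)$, both sides are the rate function of $\Xi_{n,\nu}$ along the subsequence. Next apply Lemma 3.3 with $\nu(y)=y$, taking for $Y_n$ a fixed random measure whose law has support $M_1(E)$. Then $G=0$, so $J_{\mathcal I}$ is itself a rate function and is jointly lower semicontinuous.

By Lemma 3.1(b) and a diagonal argument, for any $\nu_j\to\nu$ there are $\mu_j\to\mu$ with

$$\limsup_jJ_{\mathcal I}(\mu_j|\nu_j)\le J_{\mathcal I}(\mu|\nu).\tag{3.14}$$

Hence $J_{\mathcal I}$ is the lower limit of its values at bases of full support. This proves (3.13).

Now add the vertices one at a time, with parents before children. We prove the LDP by induction, together with the following property: every vector of finite rate is a limit of vectors whose non-leaf coordinates have full support and whose rates converge to its rate. Leaves are always understood in the full tree.

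When $v$ is added, this property is the hypothesis of Lemma 3.3, with $Y_n$ the measures already constructed and $\nu(Y_n)=\Xi_n^{v^-}$. By that lemma and (3.13), every subsequential rate function of the enlarged vector is the stated sum. The LDP follows from (F1).

To preserve the approximation property, approximate the old coordinates first and choose the new one by (3.14). If $v$ is not a leaf, we must also give the new coordinate full support. Its approximating base $\nu$ belongs to $M_1^+(E)$. Take a minimizer $\eta$ in (2.5), approximate it using the regularity of $J_v$, and apply $q_\nu$. Since $q_\nu$ is continuous and onto, the images have full support. A diagonal choice and lower semicontinuity complete the induction. $\square$

**Remark 3.5.** Two Dirichlet levels give (1.1), by Remark 2.1 and contraction.

For a Pitman–Yor process with discount $\sigma\in(0,1)$ and concentration $\gamma$, the rate function obtained in [8] is

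$$\sup_{f\in C(E),\,f\ge0}\{\sigma^{-1}\log\langle\nu_0,f^\sigma\rangle+1-\langle\mu,f\rangle\}.$$

It is convex. By Hölder's inequality it equals the Rényi divergence $H_r(\nu_0|\mu)$ of order $r=1/(1-\sigma)$, where

$$H_r(\nu|\mu)=\frac1{r-1}\log\int\Big(\frac{d\nu}{d\mu}\Big)^rd\mu$$

if $\nu\ll\mu$, and $H_r(\nu|\mu)=\infty$ otherwise. Consider a hierarchical Pitman–Yor process with $k$ groups, concentrations $a\gamma,b_1\gamma,\dots,b_k\gamma$, and corresponding orders $r_0,r_1,\dots,r_k$. Theorem 3.6 shows that the group measures have joint rate function

$$\inf_\nu\Big\{aH_{r_0}(\nu_0|\nu)+\sum_{j=1}^kb_jH_{r_j}(\nu|\mu_j)\Big\}.$$

**Remark 3.6.** Regularity cannot be dropped from Theorem 3.6. Let the first level be a single atom of mass one, and let the second be a Dirichlet process with concentration $\gamma$. The two random measures then coincide. The sum in the theorem would nevertheless assign the finite value $\log2$ to the pair $(\delta_x,(\delta_x+\nu_0)/2)$.
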